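# The cost of positive random weights in importance sampling and particle filtering

Claude

*Autonomous unpublished manuscript*

**Summary.** Fearnhead, Papaspiliopoulos, Roberts and Stuart turned $N$ streams of signed unbiased estimators into non-negative importance weights that are unbiased up to a common factor. Their expected cost is $O(N\log N)$ draws when the streams have a stochastic minorant with positive mean and exponential lower tail. We obtain the same unbiasedness property at cost $O(N)$, requiring of that lower tail only a moment of known order $p>2$. With no minorant, but with uniformly bounded $p$th moments, the cost is $O[N\log\{2+\min(N,1/w_{\min})\}]$, where $w_{\min}$ is the smallest true weight. The scheme is not given the minorant, the moment bound or $w_{\min}$. Its mean-square error is $O(1/N)$ when second moments are bounded and the average weight is bounded below. Among schemes of this accuracy that see only the streams, the second cost bound has optimal order, and both bounds fail at $p=2$. For multinomial resampling at every step and uniformly bounded moments, we prove root-$N$ convergence of the new particle filter and of the earlier one, and we give conditions for a central limit theorem.

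*Keywords*: Bernoulli factory; Lower bounds; Negative importance weights; Sequential Monte Carlo methods; Wald's identity

## 1. Introduction

This paper determines how much simulation is needed to remove negative values from random importance weights. Such weights arise when a likelihood ratio cannot be evaluated but has an unbiased estimator, as in the filtering of diffusions. The estimator may be negative, whereas resampling needs probabilities.

Fearnhead *et al.* (2010) proposed to add further estimates to all $N$ weights until every sum is non-negative. We call this the *Wald scheme*. Their theorem 1 shows that, given fourth moments, the sums have expectations proportional to the true weights. Their theorem 2 bounds the expected number of rounds by a multiple of $\log N$, provided that all the estimators stochastically dominate one variable with positive mean and exponential lower tail. They pointed out that such a minorant may not exist in filtering, and they left open both that case and the convergence of their filter.

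The Wald scheme has since been used for smoothing by Martin *et al.* (2020). Jin *et al.* (2022) observed that its unknown factor obstructs likelihood estimation, and instead bounded the bias of truncated Poisson estimators for certain Brownian path integrals. Jacob and Thiery (2015) proved that no algorithm converts arbitrary signed unbiased estimators into a non-negative unbiased one, even when a positive lower bound on the mean is known. Central limit theorems for filters with conditionally independent non-negative weights are given by Fearnhead *et al.* (2008) and Rohrbach and Jack (2022).

For bounded estimators one may use a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005); see Koskela *et al.* (2025) and Paes Leme and Niazadeh (2026) for recent constructions. If the draws are $\pm1$ with mean known to be at least $m$, the factory of Huber (2016) returns a coin with that mean at cost $O(1/m)$, which is optimal for coin-valued output.

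We improve the two theorems of Fearnhead *et al.* (2010) in three respects. First moments suffice for unbiasedness up to a factor. Under a minorant with positive mean, the logarithm disappears and a lower-tail moment of order $p>2$ replaces the exponential moment. With bounded $p$th moments and no minorant, the cost is $O(N\log N)$ however small the weights are, whereas the Wald scheme can cost any power of $N$. We also prove lower bounds. To our knowledge these cost bounds are new.

Section 2 states the results and describes the scheme. Section 3 treats particle filters, Section 4 compares the two schemes on examples and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Importance sampling with positive random weights

### 2.1. Setting and main result

For $j=1,\dots,N$, with $N\ge2$, *stream* $j$ is a sequence of independent copies of a variable $\mathcal W^{(j)}$ with finite mean $w_j>0$. The streams are independent. In importance sampling this is the situation conditionally on the particles. Write $\bar w=N^{-1}\sum_jw_j$ and $w_{\min}=\min_jw_j$, and let $x^\pm=\max(\pm x,0)$.

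A *scheme* draws from the streams sequentially, possibly with auxiliary randomization. It stops almost surely and returns weights $\hat W_j\ge0$. Its cost is $T=\sum_jT_j$, where $T_j$ counts the draws from stream $j$. The normalized weights are $\pi_j=\hat W_j/\sum_i\hat W_i$, with $\pi_j=1/N$ if the sum vanishes. We measure accuracy by

$$
\Delta(g)=\sum_jg_j\Big(\pi_j-\frac{w_j}{N\bar w}\Big),\qquad 
\mathcal E=\bar w^2\sup_{g\in[-1,1]^N}E\{\Delta(g)^2\}.
$$

If $\pi$ is obtained by normalizing non-negative numbers $Y_j$, then

$$
\bar w\,|\Delta(g)|\le\Big|\frac1N\sum_jg_j(Y_j-w_j)\Big|+\Big|\frac1N\sum_j(Y_j-w_j)\Big|.\tag{1}
$$

Indeed $\bar w\Delta(g)$ equals the first average minus $\sum_jg_j\pi_j$ times the second.

Let $S_l^{(j)}$ be the sum of $l$ draws from stream $j$. The Wald scheme returns $S_K^{(j)}$, where $K$ is the first $l\ge1$ at which all these sums are non-negative. Its cost is $NK$. Appendix D shows that it has $\mathcal E=O(1/N)$ when the variances are bounded, so this is the accuracy that a cheaper scheme should retain.

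Fix $p>2$. We consider two alternative conditions.

*Condition 1.* $E|\mathcal W^{(j)}|^p\le M$ for all $j$.

*Condition 2.* $P(\mathcal W^{(j)}\le x)\le F(x)$ for all $j$ and $x$, where $\xi\sim F$ satisfies $E(\xi)>0$ and $E\{(\xi^-)^p\}<\infty$.

The hypothesis of theorem 2 of Fearnhead *et al.* (2010) implies condition 2 for every $p$.

**Theorem 1.** For each integer $r\ge1$ there is a scheme, depending only on $p$, $N$ and $r$, with the following properties.

(a) For any streams with finite positive means, $\hat W_j>0$ and $E(\hat W_j)=c\,w_j$, where $c\in[1,\infty)$ does not depend on $j$.

(b) Under condition 1, with $C$ depending only on $p$ and $M$,

$$
E(T)\le CrN\log\{2+\min(N,1/w_{\min})\},\tag{2}
$$

$$
\mathcal E\le C\{(rN)^{-1}+N^{-3/2}\}.\tag{3}
$$

(c) Under condition 2, $E(T)\le CrN$, with $C$ depending only on $p$ and $F$. If also $E\{(\mathcal W^{(j)})^2\}\le M_2$ for all $j$, then inequality (3) holds with $C$ depending on $p$, $F$ and $M_2$.

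Appendix A contains the proof. The choice $r=1$ gives the costs announced above; larger $r$ reduces the noise in the weights.

### 2.2. A single weight with known bounds

The scheme rests on the following result, in which there is no unknown factor.

**Theorem 2.** Let $q>2$ and $0<m\le\frac12$. There is a procedure, depending only on $q$ and $m$, which uses independent copies of a real variable $X$ and returns $\Psi_m(X)\ge0$. It has the following properties, with $C$ depending only on $q$.

(a) If $E|X|^q\le1$ and $E(X)\ge m$, then $E\{\Psi_m(X)\}=E(X)$ and the expected number of copies is at most $C\log(1/m)$.

(b) For any integrable $X$, the output is integrable, the expected number of copies is at most $C\log^2(1/m)$, and $E\{\Psi_m(X)^2\}\le C\{1+E(X^2)\}$.

The construction and proof are in Appendix B. The idea is that a mean near $2^{-\ell}$ takes about $4^\ell$ draws to detect, but needs to be estimated only with probability $4^{-\ell}$ for the variance to stay bounded. Apart from a few scales near the true mean, each scale therefore has bounded expected cost. Random selection of levels is the debiasing device of McLeish (2011) and Rhee and Glynn (2015).

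If the assumed bounds are relaxed slowly with $N$, they need not be known.

**Corollary 1.** Let $a_N\to\infty$, however slowly. There is a scheme depending only on $p$, $N$ and $a_N$ such that, under condition 2 and for all $N$ beyond a threshold depending on $p$, $F$ and $(a_N)$, the weights are independent, $E(\hat W_j)=w_j$ and $E(T)\le Na_N$. If the second moments are uniformly bounded, then $\max_j\operatorname{var}(\hat W_j)\to0$.

This is also proved in Appendix B.

### 2.3. The scheme of theorem 1

To reach linear cost we learn the bounds from a pilot sample. Put $q=\min(3,1+p/2)$, so that $2<q<p$. Put $h=\lceil N^{1/40}\rceil$ and $x^{[k]}=\max\{-h,\min(x,k)\}$. For $k\in\{1,\dots,h,\infty\}$ and an integer $R\ge3$, define

$$
(X^{(j)}_{k,R},\,m_{k,R})=
\begin{cases}
\big(\min(\mathcal W^{(j)},k)/R,\ 1/(kR)\big),&k\le h,\\[2pt]
\big((\mathcal W^{(j)}+1/N)/R,\ 1/(NR)\big),&k=\infty.
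\end{cases}
$$

Every use of a stream below takes fresh draws.

*Step 1*: choose $\lceil N^{4/5}\rceil$ indices $j_i$ independently and uniformly, and take $h^7$ draws for each. For $k\le h$, let $a_{ik}$ and $b_{ik}$ be the sample means of $x^{[k]}$ and $|x^{[k]}|^q$ over the $i$th set of draws. Let $\hat k$ be the least $k\le h$ with $\min_ia_{ik}\ge2/k$, or $\infty$ if there is none. Set

$$
\hat R=3+\lceil\max_ib_{i,\min(\hat k,h)}\rceil,\qquad \hat m=m_{\hat k,\hat R}.
$$

*Step 2*: for each $j$, let $Y_j$ be $1/N$ plus the average of $r$ independent copies of

$$
\hat R\,\Psi_{\hat m}(X^{(j)}_{\hat k,\hat R})+(\mathcal W^{(j)}-\hat k)^+.
$$

*Step 3*: independently draw an integer $\kappa\ge0$ with $P(\kappa\ge l)=(Nl)^{-2}$ for $l\ge1$. For new partial sums, let $K^*=\min\{l:S_l^{(j)}\ge Y_j\text{ for all }j\}$. Run $\min(K^*,\kappa)$ rounds and return

$$
\hat W_j=Y_j+\mathbf 1(K^*\le\kappa)\,(NK^*)^2\,(S^{(j)}_{K^*}-Y_j).
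$$

Step 3 is a randomly curtailed version of the Wald scheme, and it changes the weights with probability at most $N^{-2}$. It would impose the identity in theorem 1(a) on any integrable positive $Y_j$. That identity alone therefore says little about accuracy, and the cost bounds should be read together with inequality (3).

### 2.4. Lower bounds

The next result applies to every scheme, whether or not it is unbiased, and even if it is designed for the family in question.

**Theorem 3.** Let $D\ge1$ and $0\le\alpha<1$. There are $c_0>0$ and $N_0$, depending only on $D$ and $\alpha$, such that the following statements hold for $N\ge N_0$.

(a) Let $0<m\le2^{-8}$. Consider all collections of $N$ streams with values $\pm1$ and means in $\{m,\frac12\}$. A scheme with $\mathcal E\le D/N$ on each collection has, on at least one of them,

$$
E(T)\ge c_0N\log\{\min(N,1/m)\}.
$$

(b) There is a distribution function $F$ with positive mean, depending only on $\alpha$ and having finite variance if $\alpha>\frac12$, with the following property. Consider all collections with minorant $F$, means in $[\frac12,1]$ and second moments at most 2. A scheme with $\mathcal E\le D/N$ on each collection has $E(T)\ge c_0N(\log N)^{2-2\alpha}$ on at least one of them.

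The proof is in Appendix C. Part (a) matches inequality (2) with $r=1$. Part (b) with $\alpha=0$ shows that theorem 1(b) is false for $p=2$, and with $\alpha=\frac23$ it shows the same for theorem 1(c).

## 3. Particle filtering

Let $\eta_1$ be a probability measure, $Q_t$ Markov kernels and $w_t$ strictly positive functions. Define

$$
\hat\eta_t(g)=\eta_t(w_tg)/\eta_t(w_t),\qquad\eta_{t+1}=\hat\eta_tQ_{t+1}.
$$

For a diffusion, a state may be the pair of end points of a path segment. At each state $x$ we can draw a signed estimator $\mathcal W_t(x)$ with mean $w_t(x)$, independently for different particles.

The filter starts with $N$ independent particles from $\eta_1$. At time $t$ it applies a scheme to their streams, which gives a weighted empirical measure $\hat\eta^N_t$. It then draws $N$ new particles independently from $\hat\eta_t^NQ_{t+1}$.

With exact weights, the asymptotic variances (Chopin, 2004) are given by $v_1(g)=\operatorname{var}_{\eta_1}(g)$ and

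$$
\hat v_t(g)=\frac{v_t[w_t\{g-\hat\eta_t(g)\}]}{\eta_t(w_t)^2},\qquad 
v_{t+1}(g)=\operatorname{var}_{\eta_{t+1}}(g)+\hat v_t(Q_{t+1}g).
$$

For fixed $t$ and measurable $g$ with $|g|\le1$, consider the statements

$$
\|\hat\eta^N_t(g)-\hat\eta_t(g)\|_2\le C_tN^{-1/2},\tag{4}
$$

$$
N^{1/2}\{\hat\eta^N_t(g)-\hat\eta_t(g)\}\Rightarrow\mathcal N\{0,\hat v_t(g)\}.\tag{5}
$$

**Theorem 4.**

(a) Suppose that $\sup_xE|\mathcal W_t(x)|^p<\infty$ for each $t$, and use the scheme of theorem 1 with $r=r_N$. Then inequality (4) holds. The expected cost at time $t$ is $O(r_NN\log N)$, and it is $O(r_NN)$ if $\inf_xw_t(x)>0$. If $r_N\to\infty$, then limit (5) holds.

(b) Suppose that $\sup_xE\{\mathcal W_t(x)^2\}<\infty$ for each $t$, and use the Wald scheme. Then inequality (4) holds. If also $\int P\{\mathcal W_t(x)<0\}\,\eta_t(\mathrm dx)>0$ for each $t$, then limit (5) holds.

Appendix D gives the proof. Part (b) answers the convergence question of Fearnhead *et al.* (2010) for this form of the filter.

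## 4. Illustration

*Example 1: Gaussian streams.* Let every stream be $\mathcal N(1,1)$ and put $a=P(\mathcal W^{(1)}<0)$. A sum of $l$ draws is negative with probability at least $a^l$, so $P(K\le l)\le l\exp(-Na^l)$. The Wald scheme thus needs order $N\log N$ draws. Theorem 1(c) gives $O(N)$.

*Example 2: polynomial tails.* Let every stream have the law of $2-U$, where $P(U>x)=x^{-\beta}$ for $x\ge1$ and $\beta>2$. Then $2K$ is at least the largest of the $N$ values of $U$ in the first round. The Wald scheme therefore costs at least a multiple of $N^{1+1/\beta}$. Theorem 1(c), with $2<p<\beta$, gives $O(N)$.

*Example 3: small weights.* Let half of the streams be $\mathcal N(1,1)$ and half $\mathcal N(N^{-b},1)$, with $b>0$. For $l\le N^{2b}$, a sum of $l$ draws of the second kind is non-negative with probability below $0.85$. Hence $P(K\le N^{2b})\le N^{2b}\,0.85^{N/2}$, and the Wald scheme costs at least a multiple of $N^{1+2b}$. Theorem 1(b) gives $O(N\log N)$, uniformly in $b$.

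## 5. Discussion

The results concern orders of growth of the expected number of draws. The constants and the pilot sizes were chosen to simplify the proofs, and we make no claim about performance at moderate $N$.

The factor $c$ in theorem 1 is unknown, and step 3 can give the unnormalized weights a very large variance. For likelihood estimation one should use theorem 2 or corollary 1, whose weights are exactly unbiased under the conditions stated there.

The uniform moment bounds are assumptions that must be checked for a given diffusion and estimator. Theorem 4 does not cover adaptive or stratified resampling. Theorem 3 concerns schemes that see only the streams, so it does not constrain methods that exploit the structure of the model.

## Appendix A: Proof of theorem 1

We use theorem 2, whose proof in Appendix B does not depend on this appendix.

### A.1. Unbiasedness

**Lemma 1.** For $y_j\ge0$ let $K(y)=\min\{l\ge1:S_l^{(j)}\ge y_j\text{ for all }j\}$. If the means are finite and positive, there is an $n$, not depending on $y$, with $E\{K(y)\}\le2n+2\max_jy_j/w_{\min}$.

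*Proof.* We use a standard drift argument. By monotonicity we may take all $y_j>0$. By the $L^1$ law of large numbers there is an $n$ such that $E\max_j|S_n^{(j)}-nw_j|\le a/2$, where $a=nw_{\min}$. Put

$$
f_i=\max_j(y_j+a-S_{in}^{(j)})^+,\qquad\tau=\min\{i:f_i\le a\}.
$$

Then $K(y)\le n\tau$. When $f_i>a$,

$$
f_{i+1}\le f_i-a+\max_j|S^{(j)}_{(i+1)n}-S^{(j)}_{in}-nw_j|.
$$

Hence $f_{i\wedge\tau}+a(i\wedge\tau)/2$ is a non-negative supermartingale, and $E(\tau)\le2f_0/a$. This gives the bound. $\square$

The pair $(\hat k,\hat R)$ takes finitely many values, so each $Y_j$ is integrable by theorem 2(b). Lemma 1 gives $E(K^*)<\infty$. Averaging over $\kappa$, and then applying Wald's identity conditionally on $Y$, we obtain

$$
E(\hat W_j)=E(Y_j)+E(S^{(j)}_{K^*}-Y_j)=E(K^*)\,w_j.
$$

Also $\hat W_j\ge Y_j\ge1/N$. This proves part (a).

### A.2. Bounds given the pilot

Step 1 takes $O(N^{39/40})$ draws, and step 3 takes at most $NE(\kappa)\le1$ in expectation. When second moments are bounded, step 3 changes $\mathcal E$ by $O(N^{-2})$. It remains to study step 2.

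Call stream $j$ *good* for $(k,R)$ if $E|X^{(j)}_{k,R}|^q\le1$ and $E(X^{(j)}_{k,R})\ge m_{k,R}$, and *bad* otherwise. Let $N_b$ be the number of bad streams for $(\hat k,\hat R)$. By theorem 2, the expected cost of step 2 given the pilot is at most

$$
Cr\{N\log(1/\hat m)+N_b\log^2(1/\hat m)\}.\tag{6}
$$

Suppose that second moments are bounded. Given the pilot, the $Y_j$ are independent with variances at most $C\hat R^2/r$. Their biases are at most $2/N$ for good streams and at most $C\hat R$ for bad ones. Therefore

$$
E\Big[\Big\{\frac1N\sum_jg_j(Y_j-w_j)\Big\}^2\,\Big|\,\text{pilot}\Big]\le C\hat R^2\Big\{\frac1{rN}+\frac{(1+N_b)^2}{N^2}\Big\}.\tag{7}
$$

We always have $\hat R\le h^3+3$ and $1/\hat m\le N\hat R$. Thus expression (6) divided by $r$, and the right-hand side of (7), are bounded by polynomials in $N$. We may consequently assume that $N$ is large, and discard events whose probability decays faster than every power of $N$.

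### A.3. Behaviour of the pilot

Under condition 2 put $M=E\{(\xi^-)^p\}$. Under either condition, $M$ then bounds the $p$th moments of the negative parts. Take $N$ so large that $Mh^{1-p}\le1/(2h)$ and $Mh^{q-p}\le1$.

Let $\Omega_1$ be the event that every $a_{ik}$ is within $1/(2h)$, and every $b_{ik}$ within 1, of its expectation given $j_i$. By Hoeffding's inequality,

$$
P(\Omega_1^c)\le2h\lceil N^{4/5}\rceil\{\exp(-h^3/8)+\exp(-2h)\}.
$$

Let $\Omega_2$ be the event that, for each possible pair $(k,R)$ with more than $N^{1/4}$ bad streams, some $j_i$ is bad for that pair. The bad sets are deterministic, so

$$
P(\Omega_2^c)\le(h+1)(h^3+1)\exp(-N^{1/20}).
$$

We work on $\Omega_1\cap\Omega_2$.

*Under condition 1*, $\hat R\le6+M$. Let $k_0=\lceil\max(4/w_{\min},M^{1/(p-2)})\rceil$. Then

$$
E\min(\mathcal W^{(j)},k_0)\ge w_j-Mk_0^{1-p}\ge3/k_0.
$$

If $k_0\le h$, it follows that $\hat k\le k_0$. Otherwise $N\le k_0^{40}$. In both cases

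$$
\log(1/\hat m)\le\log\hat R+40\log\{\min(N,k_0)\}.\tag{8}
$$

*Under condition 2*, monotone convergence gives an integer $k_0$, depending only on $F$, with $E\min(\xi,k_0)\ge3/k_0$. For large $N$ we have $k_0\le h$, and so $\hat k\le k_0$. It follows that $\hat R\le6+M+k_0^q$ and $\log(1/\hat m)\le C$.

Finally we show that every pilot stream $\mathcal W=\mathcal W^{(j_i)}$ is good for $(\hat k,\hat R)$. If $\hat k\le h$, then

$$
E\min(\mathcal W,\hat k)\ge\frac2{\hat k}-\frac1{2h}-Mh^{1-p}\ge\frac1{\hat k},
$$

$$
E|\min(\mathcal W,\hat k)|^q\le b_{i\hat k}+1+Mh^{q-p}\le\hat R-1\le\hat R^q.
$$

If $\hat k=\infty$, we are under condition 1. Then $E|\mathcal W|^q\le b_{ih}+1+Mh^{q-p}\le\hat R-1$, so $\|\mathcal W+1/N\|_q\le\hat R$. Also $E(\mathcal W+1/N)\ge1/N$.

The definition of $\Omega_2$ now gives $N_b\le N^{1/4}$. Substituting the bounds on $N_b$ and $\log(1/\hat m)$ in expression (6) proves both cost bounds. Inequalities (7) and (1) prove inequality (3). $\square$

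## Appendix B: Proof of theorem 2 and corollary 1

### B.1. Subtracting a small mean

The next lemma plays, for unbounded variables, the role of a linear Bernoulli factory. Repeated doubling of the sample size is also the basis of the construction of Nacu and Peres (2005).

**Lemma 2.** For $q>2$ there are constants $\theta>0$ and $C$, and a procedure which turns copies of a variable $V\ge0$ into an output $G(V)\ge0$, with the following properties. For every law of $V$, the expected number of copies and $E\{G(V)^2\}$ are at most $C$. If $\|V\|_q\le\theta$, then $E\{G(V)\}=1-E(V)$.

*Proof.* As $q>2$, we can choose $\rho$ and $\beta$ with $2^{-(q-1)/q}<\rho<2^{-1/2}$ and $\rho^2<\beta<\frac12$. For $i\ge1$ put $t_i=(1-\rho)\rho^{i-1}$ and $\gamma_i=(1-\beta)\beta^{i-1}$. Both sequences sum to 1.

Let $V_0=V$. From independent copies $V'$ and $V''$ of $V_{i-1}$, form

$$
V_i=\{(V'+V'')/2-t_i\}^+,\qquad H_i=\{t_i-(V'+V'')/2\}^+.
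$$

Draw $I$ with $P(I=i)=\gamma_i$ and return $G(V)=H_I/\gamma_I$. The expected number of copies is $\sum_i2^i\gamma_i<\infty$. Since $0\le H_i\le t_i$, the second moment is at most $\sum_it_i^2/\gamma_i<\infty$.

For integrable $V$ we have $E(H_i)=t_i-E(V_{i-1})+E(V_i)$. The formula for the mean thus follows once $E(V_i)\to0$.

If $V''\le2t_i$ then $V_i\le V'/2$, and symmetrically. In the remaining case $V_i^q\le(V'^q+V''^q)/2$. Hence

$$
V_i^q\le2^{-q}(V'^q+V''^q)+\tfrac12\{V'^q\mathbf 1(V''>2t_i)+V''^q\mathbf 1(V'>2t_i)\}.
$$

Put $u_i=E(V_i^q)/t_{i+1}^q$. Independence and Markov's inequality give

$$
u_i\le\rho^{-q}(2^{1-q}+u_{i-1})u_{i-1}.
$$

Define $\theta^q=(1-\rho)^q(\rho^q-2^{1-q})>0$. If $\|V\|_q\le\theta$, then $u_0\le\rho^q-2^{1-q}$, and by induction $u_i$ is non-increasing. Thus $E(V_i^q)\le u_0t_{i+1}^q\to0$. $\square$

### B.2. Construction

Write $v=E(X)-m/2$, $s_\ell=2^{-\ell}$ and $\ell_*=\lceil\log_2(10/m)\rceil$. A *block* $X_\ell$ is the average of $B4^\ell$ copies of $X-m/2$.

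By the Marcinkiewicz–Zygmund inequality, an average of $n$ independent copies of a centred variable has $L^q$-norm at most $C_qn^{-1/2}$ times that of one copy. We can therefore fix an integer $B\ge16$, depending only on $q$, such that

$$
E|X|^q\le1\quad\Longrightarrow\quad\|X_\ell-v\|_q\le\theta s_\ell.\tag{9}
$$

Let $L$ be the least positive integer with

$$
(40/m^2)^q(\ell_*+1)2^{-L}\le\theta^q.\tag{10}
$$

Both $L$ and $\ell_*$ are at most $C\log(1/m)$.

The *test* at level $\ell<\ell_*$ draws blocks $X_\ell$ in turn, scoring $+1$ if $X_\ell>4s_\ell$ and $-1$ otherwise. It fails as soon as the total score is negative, and passes if this has not happened after $L$ blocks. The test at level $\ell_*$ always passes. Let $\Lambda\ge0$ be the first level whose test passes.

Using fresh blocks, define

$$
Z_\ell=\frac1L\sum_{i=1}^LX_{\ell,i}^+-s_\ell+s_\ell\,G(X_\ell^-/s_\ell).
$$

Independently draw $J\ge0$ with $P(J\ge\ell)=4^{-\ell}$, and put

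$$
Z=4^\Lambda Z_\Lambda\mathbf 1(\Lambda\le J).
$$

To simulate $Z$ we run the tests only up to level $\min(\Lambda,J)$, and compute $Z_\Lambda$ only if $\Lambda\le J$. The output is

$$
\Psi_m(X)=Z^++\frac m2\,G(2Z^-/m),
$$

where $G$ uses further independent copies of $Z$. It is non-negative, and its expected cost is at most $C$ times that of $Z$.

Let $e_\ell\le L$ be the expected number of blocks in test $\ell$. The probability $4^{-\ell}$ cancels the factor $4^\ell$ in the block size, so the expected cost of $Z$ is at most

$$
B\sum_{\ell<\ell_*}P(\Lambda\ge\ell)\,e_\ell+B(L+C).\tag{11}
$$

We need two facts about a test in which $+1$ has probability $\lambda$.

(i) If $\lambda\le1/16$, the score after $i$ blocks is non-negative with probability at most $2^i\lambda^{i/2}\le2^{-i}$. Thus $e_\ell\le2$, and the test passes with probability at most $2^{-L}$.

(ii) If $\lambda\ge15/16$, the gambler's ruin formula shows that the test fails with probability at most $(1-\lambda)/\lambda\le1/15$.

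### B.3. Part (a)

Here $v\ge m/2\ge5s_{\ell_*}$. As $v>0$, inequality (9) gives $\|X_\ell^-/s_\ell\|_q\le\theta$. Lemma 2 then gives $E(Z_\ell)=v$ at every level, and so $E(Z)=v$.

By Chebyshev's inequality, $P(|X_\ell-v|\ge s_\ell)\le1/16$. Fact (i) therefore applies when $v\le3s_\ell$, and fact (ii) when $v\ge5s_\ell$. At most one level satisfies neither inequality. Hence

$$
\sum_{\ell:\,v>3s_\ell}P(\Lambda\ge\ell)\le1+\sum_{i\ge0}15^{-i}<3.
$$

Expression (11) is thus at most $B(2\ell_*+4L+C)\le C\log(1/m)$.

We next bound $Z^-$. If $v\le3s_\ell$, then $\ell<\ell_*$ and $P(\Lambda=\ell)\le2^{-L}$. If $v>3s_\ell$, then $P(X_\ell\le2s_\ell)\le1/16$. The event $Z_\ell<0$ requires at least half of the $L$ blocks to be at most $2s_\ell$, so in this case it has probability at most $2^{-L}$. Consequently

$$
P(Z<0)\le\sum_\ell P(\Lambda=\ell)P(Z_\ell<0)\le(\ell_*+1)2^{-L}.
$$

Since $Z_\ell\ge-s_\ell$, we also have $Z\ge-2^{\ell_*}\ge-20/m$. Inequality (10) gives $\|2Z^-/m\|_q\le\theta$. By lemma 2,

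$$
E\{\Psi_m(X)\}=E(Z^+)+m/2-E(Z^-)=E(X).
$$

### B.4. Part (b)

The cost bound follows from expression (11) and $e_\ell\le L$. Integrability holds because there are finitely many levels.

Suppose that $\sigma^2=\operatorname{var}(X)<\infty$. Then $\operatorname{var}(X_\ell)\le\sigma^2s_\ell^2/16$, so $E(Z_\ell^2)\le C\{(v^+)^2+(1+\sigma^2)s_\ell^2\}$. Therefore

$$
E(Z^2)=\sum_\ell4^\ell P(\Lambda=\ell)E(Z_\ell^2)\le C\{1+\sigma^2+(v^+)^2E(4^\Lambda)\}.
$$

If $v>0$, let $\ell_0$ be the least $\ell\ge0$ with $v\ge(5+\sigma)s_\ell$. Chebyshev's inequality and fact (ii) give $P(\Lambda\ge\ell_0+i)\le15^{-i}$. Hence

$$
E(4^\Lambda)\le2\cdot4^{\ell_0}\le2\max\{1,4(5+\sigma)^2/v^2\}.
$$

In all cases $E(Z^2)\le C\{1+E(X^2)\}$, and lemma 2 gives the same bound for $\Psi_m(X)$. $\square$

### B.5. Corollary 1

Take $q=p$, $k=\lceil\max(a_N,1)^{1/4}\rceil$ and $m=1/(2k^2)$. Let $\hat W_j$ be the average of $k^3$ independent copies of

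$$
2k\,\Psi_m\{\min(\mathcal W^{(j)},k)/(2k)\}+(\mathcal W^{(j)}-k)^+.
$$

For large $N$ we have $\|\xi^-\|_p\le k$ and $E\min(\xi,k)\ge1/k$. Theorem 2(a) then applies to every stream, so $E(\hat W_j)=w_j$. The expected cost per stream is at most $Ck^3\log(2k)$, which is at most $a_N$ for large $N$. With bounded second moments, theorem 2(b) gives $\operatorname{var}(\hat W_j)\le C/k$. $\square$

## Appendix C: Proof of theorem 3

We give the streams independent random types and bound the cost averaged over types. Constants may depend on $D$. Let $\mathcal D$ be the full record of the scheme, including its auxiliary randomness. Given that randomness, the probability of a record is the product of the probabilities of its draws. The posterior odds for the type of stream $j$ therefore involve only the draws from that stream.

In both constructions $w_j\le1$, and $\bar w\ge\frac18$ except with probability at most $\exp(-N/8)$. Fix types with $\bar w\ge\frac18$. Then $E\{\Delta(g)^2\}\le64D/N$ for every $g$, which may depend on the types. Averaging over $g\in\{-1,1\}^N$ gives

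$$
E\sum_j\{\pi_j-w_j/(N\bar w)\}^2\le64D/N.
$$

Also $\sum_j\{w_j/(N\bar w)\}^2\le8/N$. Averaging over types, we obtain $E\sum_j\pi_j^2\le C/N$. By the Cauchy–Schwarz inequality,

$$
E(T)\ge\frac NC\Big(E\sum_j\pi_jT_j^{1/2}\Big)^2.\tag{12}
$$

*Part (a).* Let each stream be *low* (mean $m$) or *high* (mean $\frac12$) with equal probability. By Hoeffding's inequality, at least $N/4$ streams are high except with probability at most $\exp(-N/8)$.

Put $u=\min(N,1/m)$ and take $g$ to be the indicator of the low streams. For large $N$,

$$
E\sum_{j\text{ low}}\pi_j\le8m+8(D/N)^{1/2}+\exp(-N/8)\le u^{-1/4}/4.
$$

Here we used $8m\le m^{1/4}/8$, which holds for $m\le2^{-8}$.

For one draw, the likelihood ratio of low to high is at least $\frac12$. Hence $P(j\text{ low}\mid\mathcal D)\ge2^{-T_j-1}$, and

$$
E\sum_j\pi_j2^{-T_j}\le u^{-1/4}/2.
$$

With $t=\frac14\log_2u$, the streams with $T_j\le t$ thus carry expected total weight at most $\frac12$. It follows that $E\sum_j\pi_jT_j^{1/2}\ge t^{1/2}/2$, and inequality (12) proves part (a).

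*Part (b).* We make quantitative, at many scales at once, the rare-value perturbation used by Jacob and Thiery (2015).

Let $J\ge0$ be integer valued with $P(J\ge\ell)=4^{-\ell}$. Put $z_0=0$ and $z_\ell=2^\ell\ell^{-\alpha}$ for $\ell\ge1$; this sequence is non-decreasing. A stream of type $\ell\ge0$ has the law of $1-z_\ell\mathbf 1(J\ge\ell)$. Its mean is $1-d_\ell$, where $d_\ell=4^{-\ell}z_\ell\le\frac12$, and its second moment is at most 2. All types dominate $\xi=1-z_J$, which has mean at least $\frac14$ and has finite variance if $\alpha>\frac12$.

Let $n=\lfloor\frac14\log_2N\rfloor$. Give type 0 probability $\frac12$ and each of the types $1,\dots,n$ probability $1/(2n)$. Let $A_\ell$ be the expected total normalized weight of type $\ell$, and let $\mu=E(\bar w)\in[\frac12,1]$.

The type frequencies and $\bar w$ have standard deviations at most $N^{-1/2}$, and $\bar w\ge\frac12$. Together with the accuracy assumption, this gives, uniformly in $1\le\ell\le n$,

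$$
A_0=\frac1{2\mu}+O(N^{-1/2}),\qquad A_\ell=\frac{1-d_\ell}{2n\mu}+O(N^{-1/2}).
$$

Since $d_\ell\ge N^{-1/4}/n$, we have $A_0-nA_\ell\ge d_\ell/4$ for large $N$.

Bayes' formula gives

$$
n\,P(j\text{ has type }\ell\mid\mathcal D)\ge(1-4^{-\ell})^{T_j}P(j\text{ has type }0\mid\mathcal D).
$$

Indeed there is equality if all draws from stream $j$ equal 1, and otherwise the right-hand side is 0. Multiplying by $\pi_j$, summing and taking expectations, we obtain

$$
d_\ell/4\le A_0-nA_\ell\le E\sum_j\pi_j\min(1,4^{-\ell}T_j).
$$

Multiply by $2^\ell$ and sum over $\ell\le n$. Since $\sum_{\ell\ge1}\min(2^\ell,2^{-\ell}x)\le4x^{1/2}$ for $x\ge0$,

$$
E\sum_j\pi_jT_j^{1/2}\ge\frac1{16}\sum_{\ell=1}^n\ell^{-\alpha}\ge\frac{n^{1-\alpha}}{16}.
$$

Inequality (12) completes the proof. $\square$

## Appendix D: Proof of theorem 4

We first bound the error of the Wald scheme for streams with variances at most $\sigma^2$. By lemma 1, $K$ is finite. The sequence $N^{-1}\sum_jg_j(S_l^{(j)}/l-w_j)$, $l\ge1$, consists of sample means of independent identically distributed centred variables with variance at most $\sigma^2/N$. It is therefore a reverse martingale. Doob's $L^2$ inequality and inequality (1) give, for $l_0\ge1$,

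$$
\bar w^2E\{\Delta(g)^2\mathbf 1(K\ge l_0)\}\le16\sigma^2/(l_0N).\tag{13}
$$

Let $\eta_t^N$ be the unweighted empirical measure at time $t$, and put

$$
\Delta_t=\hat\eta_t^N(g)-\eta^N_t(w_tg)/\eta_t^N(w_t).
$$

Condition on the particles and apply inequality (3), or inequality (13) with $l_0=1$. For either scheme, $\|\eta_t^N(w_t)\Delta_t\|_2\le C_tN^{-1/2}$. Moreover

$$
\eta_t(w_t)\,|\hat\eta^N_t(g)-\hat\eta_t(g)|\le\eta_t^N(w_t)|\Delta_t|+3|(\eta_t^N-\eta_t)(w_t)|+|(\eta_t^N-\eta_t)(w_tg)|.
$$

The moment assumptions imply that $w_t$ is bounded. Conditional independence of the new particles gives

$$
\|(\eta^N_{t+1}-\eta_{t+1})(g)\|_2\le N^{-1/2}+\|(\hat\eta_t^N-\hat\eta_t)(Q_{t+1}g)\|_2.
$$

Induction on $t$ proves inequality (4) and its analogue for $\eta_t^N$. The cost bounds follow from inequality (2).

Next we show that $N^{1/2}\Delta_t\to0$ in probability under the additional assumptions. Note that $\eta_t^N(w_t)\to\eta_t(w_t)>0$ in probability. In part (a) the claim then follows from inequality (3) and $r_N\to\infty$. In part (b), put $a(x)=P\{\mathcal W_t(x)<0\}$. For each $l_0$,

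$$
P(K\le l_0)\le l_0\,E\exp\{-N\eta^N_t(a^{l_0})\}\to0,
$$

because $\eta_t^N(a^{l_0})\to\eta_t(a^{l_0})>0$ in probability. The claim follows from inequality (13) on letting $l_0\to\infty$.

We conclude by the induction of Chopin (2004). Suppose that $N^{1/2}(\eta_t^N-\eta_t)(f)\Rightarrow\mathcal N\{0,v_t(f)\}$ for all bounded $f$, as is true for $t=1$. Then

$$
\hat\eta_t^N(g)-\hat\eta_t(g)=\frac{(\eta_t^N-\eta_t)[w_t\{g-\hat\eta_t(g)\}]}{\eta_t^N(w_t)}+\Delta_t,
$$

and Slutsky's lemma gives limit (5) at time $t$.

Given the past, $N^{1/2}(\eta_{t+1}^N-\hat\eta^N_tQ_{t+1})(f)$ is a normalized sum of bounded, independent, identically distributed centred variables. Their variance tends in probability to $\operatorname{var}_{\eta_{t+1}}(f)$, so the conditional characteristic function tends in probability to the corresponding Gaussian one. The remaining term, $N^{1/2}(\hat\eta^N_t-\hat\eta_t)(Q_{t+1}f)$, is determined by the past and is asymptotically normal with variance $\hat v_t(Q_{t+1}f)$. The sum is therefore asymptotically normal with variance $v_{t+1}(f)$, which completes the induction. $\square$
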